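\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\as}{\hspace{1cm}\textnormal{a.s.}}
\newcommand{\proofhead}[1]{\medskip\begin{center}{\bf #1}\end{center}\smallskip}
\newcommand{\newappendix}[3]{\section*{Appendix #1}
\begin{center}{\small #3}\end{center}
\setcounter{section}{#2}\setcounter{equation}{0}\setcounter{lem}{0}}

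\begin{document}

\title[On the iterated Durbin-Watson statistic]
{The Durbin-Watson statistic under indefinite refitting of the residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An autoregression of order $p$ is fitted to a stationary series, then to its
residuals, and so on without end. We prove that this drives the Durbin-Watson
statistic to $2$, but whitens the series only if the first fit had already done so.
The reason is a monotonicity inequality, valid for every order and every
nondeterministic process. The successive coefficients nevertheless determine the whole
autocorrelation function, unless the procedure stops. The least squares estimators
are shown to converge almost surely, and to be asymptotically normal, uniformly in the
number of passes. Under a regularity condition, the fluctuations of the Durbin-Watson
statistic cease to be Gaussian after a logarithmic number of passes, and the rule
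which refits until the test accepts stops at one of two deterministic values. We also
give a test for serial correlation which remains valid after any data-driven number
of passes.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Few diagnostics are reported as often as the statistic of Durbin and Watson
\cite{DW}, whose distance from $2$ measures the lag-one correlation left in the
residuals of a regression. Nerlove and Wallis \cite{NW} warned that it is misleading
when lagged values of the response are among the regressors. Durbin \cite{Durbin} and
Box and Pierce \cite{BoxPierce} found how residual correlations must then be
standardized. Bercu and Pro\"ia \cite{BP} obtained the almost sure limit and the
fluctuations of the statistic, under the alternative as well as under the null, for
the model
\begin{equation}
\label{AR}
X_t=\theta X_{t-1}+\veps_t, \qquad \veps_t=\rho\,\veps_{t-1}+V_t,
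\end{equation}
where $|\theta|<1$, $|\rho|<1$ and $(V_t)$ is an independent noise of variance
$\sigma^2$. Their analysis was carried to higher orders by Pro\"ia \cite{P1},
\cite{P2}, to moderate deviations by Bitseki Penda, Djellout and Pro\"ia \cite{BDP},
and to adaptive tracking by Bercu, Portier and Vazquez \cite{BPV}. These works do not
go beyond one regression on the data and a second one on its residuals.

\medskip

In \cite{BP}, the coefficients of these two regressions converge to
\begin{equation*}
\theta^{*}=\frac{\theta+\rho}{1+\theta\rho}
\hspace{1cm}\text{and}\hspace{1cm}
\rho^{*}=\theta\rho\,\theta^{*},
\end{equation*}
and the variance of the second residuals has a limit larger than $\sigma^2$ when
$\theta\rho\neq0$. We ask what happens if one carries on. Every new pass lowers the
variance, and the correct filter $(1-\theta z)(1-\rho z)$ is itself a product of
first-order factors. One may therefore hope that later passes repair the bias of the
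earlier ones. We show that they never do, whatever the process and whatever the order
$p$ of the fits. If $v_k$ is the residual variance after $k$ passes and $\sigma^2$ is
the innovation variance, then
\begin{equation}
\label{MAIN}
v_\infty-\sigma^2\ \geq\ \Big(\frac{v_\infty}{v_0}\Big)^{p}\,(v_1-\sigma^2).
\end{equation}
Meanwhile, the Durbin-Watson statistic tends to $2$. We then describe how this false
reassurance arises on a sample of size $n$, by means of limit theorems in which the
number of passes is unrestricted and may far exceed $n$.

\medskip

The iteration itself occurs in two other fields. Prandoni and Vetterli \cite{PV}
proposed finite cascades of separately adapted low-order predictors, for their speed
of adaptation. In linear algebra, it is the restarted GMRES method applied to a shift.
For normal matrices, Vecharynski and Langou \cite{VL} proved that $v_{k+1}/v_k$ is
nondecreasing. This is what Theorem \ref{T_MONO} below formally becomes for $p=1$ and
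$\sigma=0$, but it gives no lower bound on $v_\infty-\sigma^2$. The limiting
directions of restarted iterations in finite dimension are studied in \cite{Forsythe},
\cite{FLT}, \cite{CST}, and we borrow one orthogonality identity from that theory.
To our knowledge, neither \eqref{MAIN} nor the identification and sampling results
below have appeared in print.

\medskip

Section 2 treats the iteration for a stationary process. It contains \eqref{MAIN},
the convergence of the residuals, and the recovery of the autocorrelations from the
fitted coefficients. Section 3 gives the limit theorems for the least squares
estimators. Section 4 applies them to the Durbin-Watson statistic and to testing, and
Section 5 concludes. The results of Sections 2, 3 and 4 are proved in Appendices A, B
and C.

\section{ON THE RESIDUAL PROCESS}

Let $(\xi_t)_{t\in\dZ}$ be a real, centered, weakly stationary sequence with
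autocovariance $\gamma$. Its innovation $V_t$ is the error of the best linear
prediction of $\xi_t$ from the whole past. In this section we only assume that $\xi$
is nondeterministic, that is $\sigma^2=\dE[V_t^2]>0$. Long memory and spectral atoms
are allowed.

Fix $p\geq1$ and put $Y^{(0)}=\xi$. Given $Y^{(k)}$, let $a_k\in\dR^p$ be the
coefficients of the best linear predictor of $Y^{(k)}_t$ from its $p$ previous values,
and let
\begin{equation*}
Y^{(k+1)}_t=Y^{(k)}_t-\sum_{j=1}^p a_{k,j}Y^{(k)}_{t-j}.
\end{equation*}
If $B$ is the backshift, we thus have $Y^{(k)}=F_k(B)\xi$ where
$$
F_k=A_0A_1\cdots A_{k-1}, \hspace{1cm} A_k(z)=1-\sum_{j=1}^p a_{k,j}z^j .
$$
Write $\gamma_k$ for the autocovariance of $Y^{(k)}$, and set
$$
v_k=\gamma_k(0),\hspace{1cm} r_k=\frac{\gamma_k(1)}{v_k},\hspace{1cm} D_k=2(1-r_k).
$$
The variances $v_k$ decrease to some $v_\infty\geq\sigma^2$. The following theorem
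limits the share of the excess variance that refitting can remove.

\begin{thm}
\label{T_MONO}
The sequence $(v_{k+1}-\sigma^2)/v_k^{\,p}$ is nondecreasing. Hence \eqref{MAIN}
holds, and $v_\infty=\sigma^2$ if and only if $v_1=\sigma^2$. Moreover, the exponent
$p$ in \eqref{MAIN} cannot be replaced by any number smaller than
$$
\frac{(p+1)(2p+1)}{6p}.
$$
It is thus optimal for $p=1$, and optimal within a factor $3$ for every $p$.
\end{thm}

\begin{rem}
For the stationary solution of \eqref{AR} and $p=1$, we have $r_0=\theta^{*}$,
$r_1=\rho^{*}$ and $v_1=(1-r_0^2)v_0=\sigma^2/(1-\theta^2\rho^2)$. Therefore, for
all $k$,
$$
1-\frac{\sigma^2}{v_k}\ \geq\
\frac{\theta^2\rho^2(1-\theta^2)(1-\rho^2)}{(1+\theta\rho)^2}.
$$
\end{rem}

\begin{rem}
\label{R_EXT}
The inequality extends to vector autoregressions. If $\Sigma_k$ is the residual
covariance matrix and the innovation covariance $\Sigma$ is invertible, then, in the
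order of symmetric matrices,
$$
\Sigma_\infty-\Sigma\ \geq\
\Big(\frac{\det\Sigma_\infty}{\det\Sigma_0}\Big)^{p}(\Sigma_1-\Sigma).
$$
It also holds if the passes have orders $p=p_0\geq p_1\geq\cdots$. It fails if the
order may increase, since some third-order autoregressive processes are whitened
exactly by a fit of order $1$ followed by a fit of order $2$.
\end{rem}

Consecutive coefficients are linked by a linear relation. Consider the square matrices
of order $p$
$$
S_k=\big(\gamma_k(i-j)\big),\hspace{0.8cm}
H_k=\big(\dE[Y^{(k+1)}_0Y^{(k)}_{-i-j}]\big),\hspace{0.8cm}
Q_k=-S_{k+1}^{-1}H_k,
$$
where $1\leq i,j\leq p$. As $Y_0^{(k+1)}$ is orthogonal to $Y^{(k)}_{-i}$, expanding
$Y^{(k+1)}_{-i}$ gives $\gamma_{k+1}(i)=-(H_ka_k)_i$, whence
\begin{equation}
\label{REC}
a_{k+1}=Q_k\,a_k .
\end{equation}
Vectors of $\dR^p$ carry the Euclidean norm $|\cdot|$, and these matrices the
associated operator norm.

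\begin{thm}
\label{T_CVG}
The sequence $(a_k)$ tends to zero geometrically fast, and $(F_k)$ converges to an
entire function $F_\infty$ with no zero in the closed unit disk. The autocovariance of
$Y^{(\infty)}=F_\infty(B)\xi$ satisfies
$\gamma_\infty(1)=\cdots=\gamma_\infty(p)=0$, so that $D_k\to2$. In addition, $Q_k$
converges to the Hankel matrix
\begin{equation}
\label{QINF}
Q_\infty=-\frac1{v_\infty}\big(\gamma_\infty(i+j)\big)_{1\leq i,j\leq p},
\hspace{1cm} \|Q_\infty\|<1 .
\end{equation}
The process $Y^{(\infty)}$ is a white noise if and only if $\xi$ is autoregressive of
order at most $p$.
\end{thm}

Although the iteration does not find the whitening filter, it collects all the
information needed to build it.

\begin{thm}
\label{T_ID}
The sequence $(a_k)$ determines the autocorrelation function of $\xi$, among those of
all nondeterministic processes, if and only if $a_k\neq0$ for every $k$. In
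particular, for $p=1$, the values $D_0,D_1,\ldots$ determine the autocorrelation
function if and only if none of them equals $2$.
\end{thm}

\begin{rem}
\label{R_AW}
One family can be solved in closed form. Let $p=1$, $0<|a|<1$ and $0<|q|<1$. Then
$r_k=aq^k$ for all $k$ if and only if $\xi$ has a spectral density proportional to
$|\psi_a(e^{ix})|^2$, where
$$
\psi_a(z)=\prod_{j=0}^{\infty}\frac{1-q^{2j+1}z^2}{1-aq^jz}.
$$
This is the weight of Askey and Wilson \cite{AW} with parameters $(a,1,-1,0)$.
\end{rem}

\begin{proof} See Appendix A. \end{proof}

\section{ON THE LEAST SQUARES ESTIMATORS}

We now observe $X_0,\ldots,X_n$. The following hypothesis is in force in Sections 3
and 4.

\medskip
\noindent{\bf (H)} The variables $(V_t)_{t\in\dZ}$ are independent, identically
distributed and centered, with variance $\sigma^2>0$ and a finite fourth moment.
We have $\xi_t=\sum_{j\geq0}\psi_jV_{t-j}$, where $\psi_0=1$, $\sum|\psi_j|<\infty$
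and $\sum\psi_jz^j\neq0$ for $|z|\leq1$. Finally, $\sum_{t\geq0}|X_t-\xi_t|$ is almost
surely finite, and $X_0$ is independent of $(V_t)_{t\geq1}$.
\medskip

With such a noise, this covers causal and invertible ARMA processes, and in particular
\eqref{AR}, started from any initial values independent of $(V_t)_{t\geq1}$. The
symbols of Section 2 refer to $\xi$.

Put $X_t=0$ for $t<0$, and $\wh\veps^{\,(0)}_t=X_t$. Given $\wh\veps^{\,(k)}$, let
$\wh a_{k,n}$ be the vector $a\in\dR^p$ for which the residuals
$$
\wh\veps^{\,(k+1)}_t=\wh\veps^{\,(k)}_t-\sum_{j=1}^pa_j\,\wh\veps^{\,(k)}_{t-j},
\hspace{1cm} t\leq n,
$$
have the smallest sum of squares. In case of a tie we take the vector of least norm.
Set
$$
\wh v_{k,n}=\frac1n\sum_{t=0}^n\big(\wh\veps^{\,(k)}_t\big)^2 .
$$
For $p=1$, $\wh a_{0,n}$ and $\wh a_{1,n}$ are the estimators $\wh\theta_n$ and
$\wh\rho_n$ of \cite{BP}. Each pass inherits the estimation errors of all the previous
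ones. The next two theorems show that these errors do not accumulate. We fix $\lambda$
such that $\|Q_\infty\|<\lambda<1$.

\begin{thm}
\label{T_AS}
The estimators converge uniformly in the number of passes,
\begin{equation*}
\lim_{n\to\infty}\ \sup_{k\geq0}\Big(\lambda^{-k}|\wh a_{k,n}-a_k|
+|\wh v_{k,n}-v_k|\Big)=0 \as
\end{equation*}
\end{thm}

\begin{rem}
It follows that $\inf_k\wh v_{k,n}\to v_\infty$ a.s. Thus no choice of the number of
passes makes $\wh v_{k,n}$ consistent for $\sigma^2$, unless $\xi$ is autoregressive
of order at most $p$. Nor can the procedure overfit, even with infinitely many
coefficients. By contrast, if $X_0\neq0$, a single fit of order $n$ leaves zero
residuals at times $1,\ldots,n$.
\end{rem}

\begin{thm}
\label{T_CLT}
Let $\cC$ be the space of convergent sequences in $\dR^{p+1}$, with the supremum norm.
Almost surely, for $n$ large enough,
$$
\sqrt n\,\Big(\lambda^{-k}(\wh a_{k,n}-a_k),\ \wh v_{k,n}-v_k\Big)_{k\geq0}
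$$
belongs to $\cC$. It converges in law to a centered Gaussian element of $\cC$.
\end{thm}

\begin{proof} See Appendix B. \end{proof}

\section{ON THE ITERATED DURBIN-WATSON STATISTIC}

After $k$ passes, the Durbin-Watson statistic is
\begin{equation*}
\wh D_{k,n}=
\frac{\sum_{t=1}^n\big(\wh\veps^{\,(k)}_t-\wh\veps^{\,(k)}_{t-1}\big)^2}
{\sum_{t=0}^n\big(\wh\veps^{\,(k)}_t\big)^2}.
\end{equation*}
The case $k=1$ is that of \cite{BP} and \cite{P1}.

\begin{thm}
\label{T_DAS}
Almost surely, $\sup_k|\wh D_{k,n}-D_k|\to0$. In particular, $\wh D_{k_n,n}\to2$ a.s.
whenever $k_n\to\infty$.
\end{thm}

Finer results depend on the exact rate at which $D_k$ approaches $2$. Suppose that
$Q_\infty$ has a simple eigenvalue $q\neq0$, of larger modulus than the other
eigenvalues. By Lemma \ref{L_EIG}, the limit
\begin{equation*}
L=\lim_{k\to\infty}q^{-k}r_k
\end{equation*}
then exists. We call the process \emph{regular} if, in addition, $L\neq0$ and
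$r_k\neq0$ for all $k\geq1$. For $p=1$, regularity just means that no $D_k$ equals $2$
and that $\gamma_\infty(2)\neq0$. In that case $q=-\gamma_\infty(2)/v_\infty$: the
statistic approaches $2$ at a rate given by the very correlation that it overlooks.

\begin{thm}
\label{T_GEN}
For $p=1$, the model \eqref{AR} is regular for Lebesgue almost every $(\theta,\rho)$.
For every $p$, there exist regular moving averages of order $2p$.
\end{thm}

\begin{rem}
\label{R_CURVE}
The exceptional set in \eqref{AR} is larger than the union of the two axes and of the
critical line $\theta=-\rho$ of \cite{BP}. For instance, $D_3=2$ on the curve
$$
\big(1-(\rho^{*})^2\big)^2=\theta^{*}\rho^{*}(1-\theta^2\rho^2),
$$
which meets the diagonal $\theta=\rho$ between $0.80$ and $0.81$.
\end{rem}

The fluctuations of the statistic change in nature as the number of passes grows.

\begin{thm}
\label{T_TRANS}
For a regular process, there is a constant $\tau>0$ with the following property. Let
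$k_n\to\infty$ be deterministic, and assume that
$\omega_n=\sqrt n\,k_n|r_{k_n}|$ tends to $\omega\in[0,\infty]$. If $\omega=\infty$,
then
\begin{equation*}
\frac{n}{\omega_n}\big(\wh D_{k_n,n}-D_{k_n}\big)\liml\cN(0,4\tau^2).
\end{equation*}
If $\omega<\infty$, then
\begin{equation*}
n\big(\wh D_{k_n,n}-D_{k_n}\big)\liml
2\omega\tau\zeta-\frac{X_0^2+Y^2}{v_\infty},
\end{equation*}
where $\zeta$, $X_0$, $Y$ are independent, $\zeta$ is standard normal and $Y$ is
distributed as $Y^{(\infty)}_0$.
\end{thm}

\begin{rem}
The transition takes place in a window of bounded width around
$$
k=\frac{\frac12\log n+\log\log n}{\log(1/|q|)}.
$$
Beyond this window the Gaussian part has disappeared, and the limit law remembers the
initial value $X_0$. The constant $\tau$ is given by \eqref{TAU}.
\end{rem}

Consider next the rule which refits until the test accepts,
$$
K_n=\inf\big\{k\geq1:\ \sqrt n\,|\wh D_{k,n}-2|\leq c_n\big\},
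$$
where $c_n$ converges almost surely to a constant $c>0$. The test of $\rho=0$ in
\cite{BP} uses $c_n=2|\wh\theta_n|\sqrt{z_\alpha}$, with $z_\alpha$ the
$(1-\alpha)$-quantile of the $\chi^2_1$ distribution.

\begin{thm}
\label{T_STOP}
For a regular process, let
$$
t_n=\frac{\log(2|L|\sqrt n/c)}{\log(1/|q|)}.
$$
For every $\delta>0$, almost surely, $t_n-\delta<K_n<t_n+1+\delta$ for $n$ large
enough. The accepted residuals satisfy
$$
\lim_{n\to\infty}\wh v_{K_n,n}=v_\infty>\sigma^2 \as
$$
\end{thm}

A test based on the size of $\wh D_{k,n}-2$ is thus defeated by $O(\log n)$ passes.
The evidence survives in the ratio of consecutive coefficients. Take $p=1$ and let
$$
\wh Q_{k,n}=-\frac{\sum_{t=2}^n\wh\veps^{\,(k+1)}_t\,\wh\veps^{\,(k)}_{t-2}}
{\sum_{t=1}^n\big(\wh\veps^{\,(k+1)}_{t-1}\big)^2},
$$
which equals $\wh a_{k+1,n}/\wh a_{k,n}$ when $\wh a_{k,n}\neq0$.

\begin{thm}
\label{T_TEST}
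In the model \eqref{AR} with $p=1$, let $k_n\geq1$ be arbitrary random integers, and
$$
T_n=\frac{n\,\wh Q_{k_n,n}^{\,2}}{1-\wh\theta_n^{\,2}+\wh\theta_n^{\,4}}.
$$
Under $\cH_0:\ \rho=0$, we have $T_n\liml\chi_1^2$. If the process is regular, or if
$\theta=-\rho\neq0$, then $T_n\to\infty$ a.s.
\end{thm}

Rejecting $\cH_0$ when $T_n>z_\alpha$ therefore has asymptotic level $\alpha$, however
$k_n$ was chosen. The test is consistent against almost every alternative, and also on
the critical line. The normalization is the variance found by Box and Pierce
\cite{BoxPierce} for the second residual autocorrelation.

\begin{proof} See Appendix C. \end{proof}

\section{CONCLUSION}

An autoregression whose order is too small cannot be corrected by repetition.
Refitting removes the correlation measured by the Durbin-Watson statistic, and leaves
a part of the excess variance which is bounded from below by \eqref{MAIN}. On a
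sample, this conclusion holds uniformly in the number of passes. In practice, a
rejection should be answered by raising the order, and a value close to $2$ obtained
after several passes should not be read as a sign of whiteness.

Two points are left open for $p\geq2$. We have located the best exponent in
\eqref{MAIN} only between $p/3$ and $p$. We have also shown that regular processes
exist, but not that they are generic.

\renewcommand{\thesection}{\Alph{section}}

\newappendix{A}{1}{PROOFS OF THE RESIDUAL PROCESS RESULTS}

Let $\mu$ be the spectral measure of $\xi$ on the unit circle, $m$ the uniform
probability, and $f$ the density with respect to $m$ of the absolutely continuous part
of $\mu$. We use three classical facts, of which the first two can be found in
\cite{BD} or \cite{Simon}.
\begin{itemize}
\item[(F1)] The Kolmogorov-Szeg\H{o} formula $\log\sigma^2=\int\log f\,dm$.
\item[(F2)] The prediction polynomial of order $p$ of a nondeterministic process has
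no zero in the closed unit disk. The causal autoregressive process that it defines has
the same autocorrelations at lags $1,\ldots,p$ as the original one.
\item[(F3)] The moduli of the coefficients of a polynomial $P$ of degree at most $d$
add up to at most $2^dM(P)$, where $M(P)=\exp\int\log|P|\,dm$. This is Mahler's
inequality, which follows from the formulas of Vi\`ete and Jensen.
\end{itemize}
Since $F_k(0)=1$, the variable $Y^{(k)}_t-V_t$ lies in the closed span of
$(\xi_s)_{s<t}$. Hence $v_k\geq\sigma^2$, each $Y^{(k)}$ is nondeterministic, and each
$S_k$ is invertible.

\proofhead{A.1. Proof of Theorem \ref{T_MONO} and Remark \ref{R_EXT}.}

Fix $k$. Let $E$ be the span of $Y^{(k)}_{-1},\ldots,Y^{(k)}_{-p}$ in $L^2$, let $E'$
be the span of $Y^{(k+1)}_{-1},\ldots,Y^{(k+1)}_{-p}$, and denote by $P_E$, $P_{E'}$
the orthogonal projections. The innovation $V_0$ is orthogonal to both spaces.
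Consequently, $W=Y^{(k+1)}_0-V_0$ satisfies
\begin{equation}
\label{WPROP}
W\perp E,\hspace{0.8cm}\|W\|^2=v_{k+1}-\sigma^2,\hspace{0.8cm}
\|W-P_{E'}W\|^2=v_{k+2}-\sigma^2 .
\end{equation}
The point is to bound the angle between $E$ and $E'$. The cross-covariance
$\dE[Y^{(k+1)}_{-i}Y^{(k)}_{-j}]$ vanishes for $1\leq i<j\leq p$, and equals $v_{k+1}$
for $i=j$. The matrix of these numbers is thus triangular, with determinant
$v_{k+1}^{\,p}$. Let $1\geq s_1\geq\cdots\geq s_p$ be the singular values of
$P_E:E'\to E$. Passing to orthonormal bases and using Hadamard's inequality
$\det S_k\leq v_k^{\,p}$, we get
$$
s_p^2\ \geq\ \prod_{i=1}^ps_i^2=\frac{v_{k+1}^{\,2p}}{\det S_k\,\det S_{k+1}}
\ \geq\ \Big(\frac{v_{k+1}}{v_k}\Big)^p .
$$
For any unit vector $e\in E'$,
$$
\langle W,e\rangle^2=\langle W,e-P_Ee\rangle^2\leq(1-s_p^2)\|W\|^2 .
$$
Hence $\|P_{E'}W\|^2\leq(1-s_p^2)\|W\|^2$, and \eqref{WPROP} yields
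$$
v_{k+2}-\sigma^2\geq\Big(\frac{v_{k+1}}{v_k}\Big)^p(v_{k+1}-\sigma^2).
$$
This is the announced monotonicity, and \eqref{MAIN} follows as $k\to\infty$.

To bound the exponent from below, take $\gamma(0)=1$, $\gamma(h)=\epsilon$ for
$1\leq h\leq2p$ and $\gamma(h)=0$ for $h>2p$, and let $\epsilon\to0$. Each coordinate
of $a_0$ is $\epsilon+O(\epsilon^2)$. Together with (F1), this gives
$$
v_1=1-p\epsilon^2+O(\epsilon^3),\hspace{1cm}\sigma^2=1-2p\epsilon^2+O(\epsilon^3).
$$
The entry $(i,j)$ of $H_0$ is $0$ if $i+j\leq p$, and $\epsilon+O(\epsilon^2)$
otherwise. By \eqref{REC}, $a_{1,i}=-i\epsilon^2+O(\epsilon^3)$, so that
$v_1-v_2=a_1'S_1a_1=\epsilon^4\sum_{i\leq p}i^2+O(\epsilon^5)$. Therefore
$$
\frac{v_\infty-\sigma^2}{v_1-\sigma^2}\leq\frac{v_2-\sigma^2}{v_1-\sigma^2}
=1-\frac{(p+1)(2p+1)}6\,\epsilon^2+O(\epsilon^3).
$$
On the other hand, \eqref{MAIN} implies $v_1-v_\infty=O(\epsilon^4)$. Hence
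$(v_\infty/v_0)^\alpha=1-\alpha p\epsilon^2+O(\epsilon^3)$, and any admissible
exponent $\alpha$ satisfies $6\alpha p\geq(p+1)(2p+1)$.

We turn to Remark \ref{R_EXT}. In the vector case, let $E$ and $E'$ be spanned by all
coordinates of the lagged residuals, and take $W=x'(Y^{(k+1)}_0-V_0)$ for a fixed
vector $x$. The cross-covariance matrix is block triangular, with determinant
$(\det\Sigma_{k+1})^p$, and Fischer's inequality gives
$\det S_k\leq(\det\Sigma_k)^p$. The rest is unchanged. For nonincreasing orders,
define both $E$ and $E'$ with $p_k$ lags. The next pass projects $W$ on a subspace of
$E'$, so the inequality holds with exponent $p_k$, and hence with exponent $p$.
Finally, consider the third-order autoregressive process with partial autocorrelations
$\alpha,\beta,-\alpha\beta$, where $\alpha\beta\neq0$. By the Durbin-Levinson
recursion, its polynomial is
$$
(1-\alpha z)\big(1+\alpha\beta(1-\beta)z-\beta z^2\big).
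$$
A fit of order $1$ removes the first factor, and a fit of order $2$ then removes the
second. \qed

\proofhead{A.2. Proof of Theorem \ref{T_CVG}.}

The spectral measure of $Y^{(k)}$ is $\mu_k=|F_k|^2\mu$. In $L^2(\mu_k)$, the
polynomial $A_k$ is orthogonal to $z,\ldots,z^p$, so that
$\int A_k\overline{A_{k+1}}\,d\mu_k=v_{k+1}$. This is the identity borrowed from
\cite{Forsythe} and from Theorems 3.3 and 3.4 of \cite{FLT}. Put
$$
\delta_k=1-\frac{v_{k+1}}{v_k},\hspace{1cm}
T(z)=A_k(z)A_{k+1}(1/z)-\frac{v_{k+1}}{v_k}=\sum_{|j|\leq p}T_jz^j .
$$
Expanding the square, we find
$$
\int|T|^2d\mu_k=v_{k+2}-\frac{v_{k+1}^2}{v_k}=v_{k+1}(\delta_k-\delta_{k+1}).
$$
By (F2), $M(F_k)=1$. Jensen's inequality and (F1) thus show that this integral is at
least $\sigma^2M(T)^2$.

Write $1/A_{k+1}(z)=\sum\beta_jz^j$. By (F2), the $|\beta_j|$ are dominated by the
coefficients of $(1-z)^{-p}$, whence $\sum_{j<p}|\beta_j|\leq4^p$. Dividing $T$ by
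$A_{k+1}(1/z)$ and comparing the positive powers of $z$, we obtain
$a_{k,i}=-\sum_{j=0}^{p-i}\beta_jT_{i+j}$. Now (F3), applied to $z^pT$, gives
$|a_k|_1\leq16^pM(T)$, where $|\cdot|_1$ is the $\ell^1$ norm. We also have
$v_k\delta_k=a_k'S_ka_k\leq v_k|a_k|_1^2$. With $\kappa=256^{-p}\sigma^2/v_0$, we
conclude that
$$
\delta_k-\delta_{k+1}\geq\kappa|a_k|_1^2\geq\kappa\delta_k ,
$$
and therefore $\kappa|a_k|_1^2\leq\delta_k\leq(1-\kappa)^k$.

For $R\geq2$, let $\cA_R$ be the Banach algebra of complex power series
$F=\sum F[j]z^j$ with norm $\|F\|=\sum|F[j]|R^j$. Since $\sum\|A_k-1\|<\infty$, the
products $F_k$ converge in every $\cA_R$. Their limit $F_\infty$ is entire and
vanishes only where a factor does. It follows that $Y^{(k)}_t\to Y^{(\infty)}_t$ in
$L^2$. For $1\leq i\leq p$, we have $\gamma_k(i)=(S_ka_k)_i\to0$. Hence
$S_k\to v_\infty I$ and $Q_k\to Q_\infty$.

Let $x\in\dR^p$ be nonzero, $P(z)=\sum_{j=1}^px_jz^j$ and
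$\mu_\infty=|F_\infty|^2\mu$. Then $\int|P|^2d\mu_\infty=v_\infty|x|^2$ and
$\int P^2d\mu_\infty=-v_\infty x'Q_\infty x$. Thus the two numbers
$v_\infty(|x|^2\mp x'Q_\infty x)$ are equal to
$$
2\int(\mathrm{Re}\,P)^2d\mu_\infty\hspace{1cm}\text{and}\hspace{1cm}
2\int(\mathrm{Im}\,P)^2d\mu_\infty .
$$
Both are positive, since $f>0$ almost everywhere. As $Q_\infty$ is symmetric,
$\|Q_\infty\|<1$.

If $Y^{(\infty)}$ is a white noise, then $|F_\infty|^2f=v_\infty$. As $M(F_\infty)=1$,
(F1) gives $v_\infty=\sigma^2$. By Theorem \ref{T_MONO}, $v_1=\sigma^2$, which means
that $A_0(B)\xi=V$. Conversely, if $\xi$ is autoregressive of order at most $p$, then
$Y^{(k)}=V$ for all $k\geq1$. \qed

\proofhead{A.3. Proof of Theorem \ref{T_ID} and Remark \ref{R_AW}.}

Normalize all processes so that $\gamma(0)=1$, and let $d_k$ be the degree of $F_k$.
We have
\begin{equation}
\label{TRI}
\gamma_k(h)=\sum_{i,j=0}^{d_k}F_k[i]\,F_k[j]\,\gamma(h+j-i).
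\end{equation}
For $h\geq1$, the largest lag on the right is $d_k+h$, and its coefficient is
$F_k[d_k]\neq0$. We claim that a second process has the same $a_0,\ldots,a_k$ as $\xi$
if and only if it has the same autocovariances up to lag $d_k+p$.

The condition is sufficient because, by \eqref{TRI}, $a_j$ is a function of $F_j$ and
of $\gamma(0),\ldots,\gamma(d_j+p)$. Necessity is (F2) for $k=0$. Assume that it holds
at rank $k-1$, and that the two processes share $a_0,\ldots,a_k$. They share $F_k$ and
the autocovariances up to lag $d_{k-1}+p\geq d_k$, hence also $v_k$. By (F2), $v_k$
and $a_k$ determine $\gamma_k(1),\ldots,\gamma_k(p)$. Then \eqref{TRI} determines
$\gamma(d_k+1),\ldots,\gamma(d_k+p)$ one after the other. The claim follows.

If no $a_k$ vanishes, then $d_k\geq k$ and all of $\gamma$ is determined. If $a_k=0$,
all later coefficients vanish, for $\xi$ and for every process with the same
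autocovariances up to lag $d_k+p$. There are infinitely many autoregressive processes
of this kind, since the next partial autocorrelation may be chosen freely in $(-1,1)$.
The theorem is proved.

For Remark \ref{R_AW}, let $g(z)=(z-a)\psi_a(z)\psi_a(1/z)$, which is holomorphic for
$|aq|<|z|<1/|a|$. The relation $(1-qz^2)\psi_a(qz)=(1-az)\psi_a(z)$, used at $z$ and
at $1/(qz)$, gives $g(qz)=-g(1/z)$. The constant Laurent coefficient of $g$ is
therefore zero. This says that $r_0=a$ for the spectral density $|\psi_a|^2$. Since
$(1-az)\psi_a=\psi_{aq}$, induction yields $r_k=aq^k$. The converse is Theorem
\ref{T_ID}. \qed

\newappendix{B}{2}{PROOFS OF THE LEAST SQUARES RESULTS}

\proofhead{B.1. Two lemmas.}

We shall view the entire iteration as one holomorphic function of an infinite
covariance matrix. Fix $R\geq2$. Let $\cG_R$ be the separable Banach space of complex
symmetric matrices $G=(G_{ij})_{i,j\geq0}$ with norm
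$\|G\|=\sum|G_{ij}|R^{-i-j}$. For $F,P\in\cA_R$, put
$$
G(F,P)=\sum_{i,j\geq0}G_{ij}F[i]P[j],
$$
so that $|G(F,P)|\leq\|G\|\,\|F\|\,\|P\|$. With indices $1\leq i,j\leq p$, define
\begin{align*}
S(F,G)&=\big(G(z^iF,z^jF)\big), &
a(F,G)&=S(F,G)^{-1}\big(G(F,z^iF)\big),\\
F^{+}&=F\cdot\Big(1-\sum_{j=1}^pa(F,G)_jz^j\Big), &
Q(F,G)&=-S(F^{+},G)^{-1}\big(G(F^{+},z^{i+j}F)\big).
\end{align*}
These maps are holomorphic on the open set where the two inverses exist. Since
$G(F^{+},z^iF)=0$ for $1\leq i\leq p$, the computation leading to \eqref{REC} gives
\begin{equation}
\label{RECG}
a(F^{+},G)=Q(F,G)\,a(F,G).
\end{equation}
Start from $F_0(G)=1$ and let $F_{k+1}(G)=F_k(G)^{+}$. Denote by $S_k(G)$, $a_k(G)$,
$Q_k(G)$, $v_k(G)$, $r_k(G)$ the values at $F=F_k(G)$ of $S$, $a$, $Q$, $G(F,F)$,
$G(F,zF)/G(F,F)$. At $\Gamma=(\gamma(i-j))$, they are the quantities of Section 2. At
$$
\wh\Gamma_n=\Big(\frac1n\sum_{t=0}^nX_{t-i}X_{t-j}\Big)_{i,j\geq0},
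$$
they give $\wh a_{k,n}$, $\wh v_{k,n}$ and $\wh Q_{k,n}$, and the filter
$F_k(\wh\Gamma_n)$ maps $X$ to $\wh\veps^{\,(k)}$.

\begin{lem}
\label{L_HOL}
Let $\xi$ be any nondeterministic process and $\|Q_\infty\|<\lambda<1$. There is a
ball $U\subset\cG_R$ centered at $\Gamma$ on which $F_k$, $S_k$, $a_k$, $Q_k$, $v_k$,
$r_k$ are defined for all $k$, holomorphic and uniformly bounded. As $k\to\infty$,
they converge uniformly on $U$, with error $O(\lambda^k)$, to holomorphic limits. The
limits of $a_k$ and $r_k$ are zero.
\end{lem}

\begin{proof}
We have $S(F_\infty,\Gamma)=v_\infty I$, $a(F_\infty,\Gamma)=0$ and
$Q(F_\infty,\Gamma)=Q_\infty$. Choose $\delta>0$ so small that, on the set
$$
\big\{(F,G):\ \|F-F_\infty\|<3\delta,\ \|G-\Gamma\|<\delta\big\},
$$
all the maps above are defined, bounded and Lipschitz, $|G(F,F)|\geq v_\infty/2$ and
$\|Q(F,G)\|\leq\lambda$. On this set, $\|F^{+}-F\|\leq C|a(F,G)|$ for some constant
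$C$. By Appendix A.2, there is an integer $K$ such that
$$
\|F_K(G)-F_\infty\|<\delta\hspace{1cm}\text{and}\hspace{1cm}
C|a_K(G)|<(1-\lambda)\delta
$$
hold at $G=\Gamma$. The first $K$ passes are holomorphic near $\Gamma$. They are thus
bounded, and both inequalities persist, on a ball $U$ of radius less than $\delta$.
For $G\in U$ and $k\geq K$, induction and \eqref{RECG} give
$$
|a_k(G)|\leq\lambda^{k-K}|a_K(G)|,\hspace{1cm}
\|F_k(G)-F_K(G)\|\leq C\sum_{j=K}^{k-1}|a_j(G)|<\delta .
$$
So the iteration never leaves the set above, and $F_k(G)$ converges uniformly with
error $O(\lambda^k)$. The other quantities are Lipschitz functions of $F_k(G)$, and
$r_k=(S_ka_k)_1/v_k$. Finally, a uniform limit of holomorphic maps is holomorphic.
\end{proof}

By Cauchy's estimates, on a smaller ball, these maps are Lipschitz and have quadratic
Taylor remainders, with constants which do not depend on $k$.

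The probabilistic input is Bartlett's theorem, see Section 7.3 of \cite{BD}. Under
(H), any finite family of the variables $\sqrt n\,\Delta_n(h)$, where
$$
\Delta_n(h)=\frac1n\sum_{s=0}^{n-1}\big(\xi_s\xi_{s+h}-\gamma(h)\big),
\hspace{1cm}h\geq0,
$$
converges in law to the corresponding family of a centered Gaussian sequence $(Z_h)$.
With $\nu=\dE[V_0^4]/\sigma^4$, its covariance is given, for real summable $(g_h)$, by
\begin{equation}
\label{BART}
\Var\Big(\sum_hg_hZ_h\Big)=(\nu-3)\Big(\sum_hg_h\gamma(h)\Big)^2
+2\int\Big(\sum_hg_h\,\mathrm{Re}\,z^h\Big)^2f^2\,dm .
\end{equation}
From now on, we identify a sequence $(\eta(h))_{h\geq0}$ with its even extension and
with the Toeplitz matrix $(\eta(|i-j|))$.

\begin{lem}
\label{L_COV}
Under \textnormal{(H)}, $\|\wh\Gamma_n-\Gamma\|=O(n^{-1/5})$ a.s. Moreover, in
$\cG_R\times\dR^2$,
$$
\Big(\sqrt n\,(\wh\Gamma_n-\Gamma),\ X_0,\ Y^{(\infty)}_n\Big)\liml(Z,X_0,Y),
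$$
where the three limits are independent and $Y$ is distributed as $Y^{(\infty)}_0$.
\end{lem}

\begin{proof}
The $\xi_t$ are identically distributed with a finite fourth moment. By the
Borel-Cantelli lemma,
\begin{equation}
\label{MAX}
M_n=\max_{0\leq t\leq n}\big(|\xi_t|+|X_t|\big)=o(n^{1/4})\as
\end{equation}
Comparing the ranges of summation, we see that the entry $(i,j)$ of
$n(\wh\Gamma_n-\Gamma-\Delta_n)$ has modulus at most
$$
(i+j+1)M^2_{n+i+j}+2M_n\sum_{t\geq0}|X_t-\xi_t| .
$$
Hence $\|\wh\Gamma_n-\Gamma-\Delta_n\|=o(n^{-1/2})$ a.s., and it suffices to study
$\Delta_n$.

For fixed $i$ and $j$, the variables $V_{s-i}V_{s-j}$, $s\in\dZ$, are uncorrelated.
By Minkowski's inequality, two linear processes $\xi$, $\xi'$ with coefficients
$\psi$, $\psi'$ therefore satisfy, for every $h$,
\begin{equation}
\label{VARB}
\Var\Big(\sum_{s=0}^{n-1}\xi_s\xi'_{s+h}\Big)
\leq n\,\dE[V_0^4]\,|\psi|_1^2\,|\psi'|_1^2 .
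\end{equation}
It follows that $\dE\|n\Delta_n-l\Delta_l\|^2\leq C(n-l)$ for $0\leq l\leq n$, with
$\Delta_0=0$. By Chebyshev's inequality and a union bound, each of the events
$$
\big\{\|j^2\Delta_{j^2}\|>j^{8/5}\big\},\hspace{1cm}
\Big\{\max_{j^2\leq n<(j+1)^2}\|n\Delta_n-j^2\Delta_{j^2}\|>j^{8/5}\Big\}
$$
has probability $O(j^{-6/5})$. The Borel-Cantelli lemma gives the almost sure rate.

By \eqref{VARB}, the lags larger than $J$ contribute $O(R^{-J})$ to
$\dE\|\sqrt n\Delta_n\|$, uniformly in $n$. The same is true of $Z$. Bartlett's
theorem thus implies $\sqrt n\Delta_n\liml Z$ in $\cG_R$, and the triple is tight.

It remains to prove independence. In $\Delta_n$, keep only the lags $h\leq J$, replace
$\xi_t$ by $\sum_{j\leq J}\psi_jV_{t-j}$ with the corresponding centering, and sum
only over $J<s<n-2J$. Replace $Y_n^{(\infty)}$ by its orthogonal projection on
$V_{n-J},\ldots,V_n$. The first variable now depends only on $V_1,\ldots,V_{n-J-1}$,
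so the three components are independent. By \eqref{VARB}, the error in $L^2$ tends to
zero when $n\to\infty$ and then $J\to\infty$. Every limit law of the triple is
consequently a product measure.
\end{proof}

\proofhead{B.2. Proof of Theorems \ref{T_AS} and \ref{T_CLT}.}

Apply Lemma \ref{L_HOL} with a rate lying strictly between $\|Q_\infty\|$ and
$\lambda$. The map
$$
\Phi(G)=\big(\lambda^{-k}a_k(G),\ v_k(G)\big)_{k\geq0}
$$
sends $U$ into the complexification of $\cC$. It is the uniform limit of the
holomorphic maps obtained by freezing the sequence after a given index, hence it is
holomorphic. By Lemma \ref{L_COV}, almost surely, $\wh\Gamma_n\in U$ for large $n$ and
$$
\Phi(\wh\Gamma_n)-\Phi(\Gamma)=d\Phi(\wh\Gamma_n-\Gamma)
+O\big(\|\wh\Gamma_n-\Gamma\|^2\big),
$$
where $d\Phi$ is the differential at $\Gamma$. The left-hand side thus tends to zero
a.s. After multiplication by $\sqrt n$, it converges in law to the centered Gaussian
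element $d\Phi(Z)$. \qed

\newappendix{C}{3}{PROOFS OF THE ITERATED DURBIN-WATSON RESULTS}

\proofhead{C.1. Proof of Theorem \ref{T_DAS}.}

Write $\wh r_{k,n}=r_k(\wh\Gamma_n)$. Since $\wh\veps_0^{\,(k)}=X_0$, expanding the
numerator of $\wh D_{k,n}$ as in \cite{BP} leads to
\begin{equation}
\label{DECO}
\wh D_{k,n}=2-2\,\wh r_{k,n}-\frac{b_{k,n}}n,\hspace{1cm}
b_{k,n}=\frac{X_0^2+\big(\wh\veps_n^{\,(k)}\big)^2}{\wh v_{k,n}}.
\end{equation}
We have $|\wh\veps_n^{\,(k)}|\leq\|F_k(\wh\Gamma_n)\|M_n$. By \eqref{MAX}, Lemma
\ref{L_HOL} and Theorem \ref{T_AS},
\begin{equation}
\label{BSMALL}
\sup_{k\geq0}b_{k,n}=o(\sqrt n)\as
\end{equation}
The maps $r_k$ are Lipschitz near $\Gamma$, uniformly in $k$, and the theorem follows.
\qed

\proofhead{C.2. Proof of Theorem \ref{T_GEN} and Remark \ref{R_CURVE}.}

\begin{lem}
\label{L_EIG}
Suppose that $Q_\infty$ has a simple eigenvalue $q\neq0$ of strictly largest modulus.
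On a small ball around $\Gamma$, the matrix $Q_\infty(G)$ has such an eigenvalue
$q(G)$, which is holomorphic in $G$. On this ball, the holomorphic functions
$$
L_k(G)=q(G)^{-k}\,r_k(G)
$$
are uniformly bounded, uniformly Lipschitz and uniformly convergent.
\end{lem}

\begin{proof}
The first statement is the perturbation theory of a simple eigenvalue. It also shows
that the powers of $N=Q_\infty(G)/q(G)$ converge, uniformly near $\Gamma$, to the
spectral projection. Let $y_k=q(G)^{-k}a_k(G)$ and $E_k=Q_k(G)/q(G)-N$, so that
$\|E_k\|=O(\lambda^k)$. By \eqref{RECG},
$$
y_k=N^ky_0+\sum_{j=0}^{k-1}N^{k-1-j}E_j\,y_j .
$$
The discrete Gronwall lemma shows that $(y_k)$ is uniformly bounded. The same formula
then shows that it converges uniformly. It remains to write $L_k=(S_ky_k)_1/v_k$, and
to use Lemma \ref{L_HOL} and Cauchy's estimates.
\end{proof}

For $p=1$, we have $q=Q_\infty$ and $q^{-k}r_k=r_0\prod_{j<k}(Q_j/q)$, with
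$\sum|Q_j-q|<\infty$. The process is therefore regular if and only if $r_0\neq0$ and
$Q_k\neq0$ for all $0\leq k\leq\infty$.

In the model \eqref{AR}, $\gamma(h)=\sigma^2\sum_j\psi_j\psi_{j+h}$ with
$\psi_j=\sum_{i=0}^j\theta^i\rho^{j-i}$. These functions of $(\theta,\rho)$ are
holomorphic in the unit bidisk, and locally bounded uniformly in $h$. Thus $\Gamma$ is
a holomorphic function of $(\theta,\rho)$ with values in $\cG_R$. By Lemma
\ref{L_HOL}, each $Q_k$, $0\leq k\leq\infty$, is real analytic on the square
$(-1,1)^2$. On the line $\rho=-\theta$, we have $\xi_t=\theta^2\xi_{t-2}+V_t$. There,
all $a_k$ vanish and
\begin{equation}
\label{CRIT}
Q_k=-\theta^2,\hspace{1cm}0\leq k\leq\infty .
\end{equation}
Hence no $Q_k$ is identically zero, and neither is $r_0=\theta^{*}$. The union of
their zero sets has measure zero.

Now let $p$ be arbitrary. The matrix $\Lambda=(1_{\{i+j>p\}})_{1\leq i,j\leq p}$ is
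nonnegative and its square is positive. By the Perron-Frobenius theorem, it has a
simple dominant eigenvalue, with a positive eigenvector $u$. Fix $0<\beta<1/(2p)$.
For small $\epsilon$, there is an invertible moving average of order $2p$ such that
$$
\gamma(0)=1,\hspace{0.8cm}\gamma(h)=\epsilon u_h\quad(1\leq h\leq p),
\hspace{0.8cm}\gamma(h)=\beta\quad(p<h\leq2p).
$$
At $\epsilon=0$, we have $a_k=0$, $S_k=I$ and $Q_k=-\beta\Lambda$ for all $k$, so that
Lemma \ref{L_EIG} applies. By \eqref{REC}, the derivative of $a_k$ at $\epsilon=0$ is
$q^ku$. Cauchy's estimates give $L_k=\epsilon u_1+O(\epsilon^2)$ uniformly in $k$. The
process is thus regular for small $\epsilon\neq0$.

For Remark \ref{R_CURVE}, take $\sigma=1$ and put
$\kappa=\theta\rho(1-(\theta^{*})^2)$. Since $\theta^{*}+\rho^{*}=\theta+\rho$, we
have $Y^{(2)}_t=V_t-\kappa\xi_{t-2}$. Using $\gamma(2)=v_0((\theta^{*})^2-\kappa)$, we
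get
$$
v_2=1+\kappa^2v_0,\hspace{0.8cm}\gamma_2(1)=\kappa^2v_0\theta^{*},\hspace{0.8cm}
\gamma_2(2)=\kappa^2v_0(\theta^{*})^2-\kappa v_2 .
$$
Hence
$v_2H_2=v_2\gamma_2(2)-\gamma_2(1)^2=\kappa\big(\kappa v_0(\theta^{*})^2-v_2^2\big)$.
As $\kappa v_0=\theta\rho/(1-\theta^2\rho^2)$ and
$v_2=(1-(\rho^{*})^2)/(1-\theta^2\rho^2)$, this vanishes on the stated curve, and then
$r_3=0$. On the diagonal, the two sides of the equation of the curve are about $0.372$
and $0.360$ at $0.80$, and about $0.346$ and $0.358$ at $0.81$. \qed

\proofhead{C.3. Proof of Theorem \ref{T_TRANS}.}

The differential of $q(\cdot)$ at $\Gamma$ acts on the Toeplitz matrices of $\cG_R$ by
$dq(\eta)=\sum_{h\geq0}g_h\eta(h)$, where $g_h=O(R^{-h})$. The real number $g_h$ is
the partial derivative of $q$ with respect to $\gamma(h)$, so it does not depend on
$R$. Multiplying $G$ by a constant does not change $q(G)$, whence
$\sum g_h\gamma(h)=0$. By \eqref{BART}, the variance of $dq(Z)/q$ is
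\begin{equation}
\label{TAU}
\tau^2=\frac2{q^2}\int\Big(\sum_{h\geq0}g_h\,\mathrm{Re}\,z^h\Big)^2f^2\,dm .
\end{equation}

\begin{lem}
We have $\tau>0$.
\end{lem}

\begin{proof}
It is enough to show that the $g_h$ are not all zero. Let $\Gamma_K$ be the Toeplitz
matrix of $\gamma_K$, so that $\Gamma_K\to\Gamma_\infty$ in $\cG_2$. The iteration
started from $Y^{(\infty)}$ is constant and has the same matrix $Q_\infty$. Lemma
\ref{L_EIG}, applied to this process, shows that $q(\cdot)$ is also defined and
holomorphic near $\Gamma_\infty$ in $\cG_2$.

Let $\beta(0)=0$ and $\beta(h)=\gamma_\infty(h)$ for $h\geq1$. This sequence is bounded
and vanishes up to lag $p$. For the matrix $\Gamma_\infty+t\beta$, all $a_k$ vanish
and all $Q_k$ equal $(1+t)Q_\infty$. The derivative of $q(\Gamma_\infty+t\beta)$ at
$t=0$ is thus $q\neq0$. By continuity of the differential, we may fix a finite $K$ such
that $q(\Gamma_K+t\beta)$ has a nonzero derivative at $t=0$.

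Define an even sequence $\eta$ by $\eta(h)=0$ for $|h|\leq d_K+p$, and
$$
\sum_{i,j=0}^{d_K}F_K[i]\,F_K[j]\,\eta(h+j-i)=\beta(h),\hspace{1cm}h\geq0 .
$$
For $h\leq p$ both sides vanish. For $h>p$ this is a linear recursion for
$\eta(d_K+h)$, with constant coefficients and a bounded right-hand side. So $\eta$
grows at most exponentially, and belongs to $\cG_R$ for $R$ large enough. By
\eqref{TRI}, the first $K$ passes are the same for $\Gamma+t\eta$ as for $\Gamma$.
Moreover, for all polynomials $P_1$ and $P_2$,
$$
(\Gamma+t\eta)(F_KP_1,F_KP_2)=(\Gamma_K+t\beta)(P_1,P_2).
$$
The later passes are therefore those of $\Gamma_K+t\beta$, and
$q(\Gamma+t\eta)=q(\Gamma_K+t\beta)$ for small $t$. Differentiating gives
$\sum g_h\eta(h)\neq0$.
\end{proof}

Let $\wh q_n=q(\wh\Gamma_n)$ and $\zeta_n=\sqrt n\,(\wh q_n/q-1)$. By Lemma
\ref{L_COV},
\begin{equation}
\label{TRIPLE}
\big(\zeta_n,\ X_0,\ Y_n^{(\infty)}\big)\liml(\tau\zeta,\ X_0,\ Y)
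\end{equation}
with independent limits. Regularity ensures that $\inf_{k\geq1}|L_k(\Gamma)|>0$. Lemma
\ref{L_EIG} then gives, almost surely and uniformly in $k\geq1$,
\begin{equation}
\label{RATIO}
\frac{\wh r_{k,n}}{r_k}=\Big(\frac{\wh q_n}{q}\Big)^k
\Big(1+O\big(\|\wh\Gamma_n-\Gamma\|\big)\Big).
\end{equation}
We claim that
\begin{equation}
\label{EXPR}
n(\wh r_{k_n,n}-r_{k_n})=\mathrm{sign}(r_{k_n})\,\omega_n\big(\zeta_n+o_P(1)\big)+o_P(1).
\end{equation}
Along the indices for which $k_n\leq n^{1/3}$, this follows by expanding
\eqref{RATIO}, since $k_n\to\infty$. Along the other indices, $\omega_n\to0$ and the
left-hand side is $O(n\lambda^{k_n})$ by Lemma \ref{L_HOL}, so that both sides tend to
zero.

As for the boundary term, $|\wh\veps_n^{\,(k)}-Y_n^{(\infty)}|$ is at most
$$
\|F_k(\wh\Gamma_n)-F_\infty\|\sum_{j\geq0}R^{-j}|\xi_{n-j}|
+\|F_k(\wh\Gamma_n)\|\sum_{j\geq0}R^{-j}|X_{n-j}-\xi_{n-j}| .
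$$
The first sum is stationary and the second one tends to zero a.s. By Lemma
\ref{L_HOL}, $F_{k_n}(\wh\Gamma_n)\to F_\infty$ a.s. Consequently,
\begin{equation}
\label{EXPB}
b_{k_n,n}=\frac{X_0^2+\big(Y_n^{(\infty)}\big)^2}{v_\infty}+o_P(1).
\end{equation}
Insert \eqref{EXPR} and \eqref{EXPB} in \eqref{DECO}, and apply \eqref{TRIPLE}. The
deterministic sign in \eqref{EXPR} does not affect the limit, because $\zeta$ is
symmetric and independent of $(X_0,Y)$. Both cases of the theorem follow. \qed

\proofhead{C.4. Proof of Theorem \ref{T_STOP}.}

We may assume that $\delta<1$. We have $t_n=O(\log n)$ and $\wh q_n-q=O(n^{-1/5})$
a.s. By \eqref{RATIO}, $\wh r_{k,n}/r_k\to1$ a.s., uniformly for $1\leq k\leq t_n+2$.
Since $2|L|\sqrt n\,|q|^{t_n}=c$, it follows from \eqref{DECO} and \eqref{BSMALL} that,
uniformly in the same range,
$$
\sqrt n\,|\wh D_{k,n}-2|=c\,\Big|\frac{L_k(\Gamma)}{L}\Big|\,|q|^{k-t_n}
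\big(1+o(1)\big)+o(1)\as
$$
For $k\leq t_n/2$, the right-hand side tends to infinity uniformly. For
$t_n/2\leq k\leq t_n-\delta$, it is at least $c|q|^{-\delta}+o(1)$. For
$k=\lceil t_n+\delta\rceil$, it is at most $c|q|^{\delta}+o(1)$. As $c_n\to c$, the
bounds on $K_n$ follow. In particular $K_n\to\infty$, and Theorem \ref{T_AS} gives
$\wh v_{K_n,n}\to v_\infty$ a.s. Finally, $Q_\infty\neq0$ implies that
$Y^{(\infty)}\neq V$, and so $v_\infty>\sigma^2$. \qed

\proofhead{C.5. Proof of Theorem \ref{T_TEST}.}

Assume that $\rho=0$, and put $A(z)=1-\theta z$. For all $k\geq1$, we have
$F_k(\Gamma)=A$ and $Y^{(k)}=V$. In
$$
Q_k(G)=-\frac{G\big(F_{k+1}(G),z^2F_k(G)\big)}{G\big(zF_{k+1}(G),zF_{k+1}(G)\big)},
$$
the numerator vanishes at $\Gamma$ and the denominator equals $\sigma^2$. The
differentials at $\Gamma$ in a direction $\eta\in\cG_R$ satisfy
$$
da_0=\frac{1-\theta^2}{\sigma^2}\,\eta(A,z),\hspace{1cm}
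dF_k=-z\,da_0-zA\sum_{j=1}^{k-1}da_j .
$$
Now $\Gamma(A,z^j)=0$ for $j\geq1$, $\Gamma(zA,z^2A)=0$ and
$\Gamma(z,z^2A)=\dE[\xi_{-1}V_{-2}]=\theta\sigma^2$. Hence
$$
dQ_k=-\frac{\eta(A,P)}{\sigma^2},\hspace{1cm}P(z)=z^2A(z)-\theta(1-\theta^2)z .
$$
This differential is the same for all $k\geq1$, and the Taylor remainder is uniform in
$k$. As $\Gamma(A,P)=0$, we obtain
$$
\sup_{k\geq1}\Big|\sqrt n\,\wh Q_{k,n}+\frac1{\sigma^2\sqrt n}\sum_{t=1}^n
V_t\big(V_{t-2}-\theta(1-\theta^2)\xi_{t-1}\big)\Big|=o_P(1).
$$
The summands are stationary ergodic martingale differences, with variance
$$
\sigma^4\big(1-2\theta^2(1-\theta^2)+\theta^2(1-\theta^2)\big)
=\sigma^4(1-\theta^2+\theta^4).
$$
The martingale central limit theorem \cite{HH} gives
$\sqrt n\,\wh Q_{k_n,n}\liml\cN(0,1-\theta^2+\theta^4)$ for any random $k_n\geq1$.
Since $\wh\theta_n\to\theta$ a.s., we get $T_n\liml\chi^2_1$.

If the process is regular, then $\inf_k|Q_k|>0$ by Appendix C.2. By \eqref{CRIT}, the
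same holds if $\theta=-\rho\neq0$. Lemmas \ref{L_HOL} and \ref{L_COV} show that
$\sup_k|\wh Q_{k,n}-Q_k|\to0$ a.s., and therefore $T_n\to\infty$ a.s. \qed

\end{document}
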